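# Risk Correction for Complementary Labels Revisited: A One-Sided Bound Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

In complementary-label learning, a classifier is trained from annotations that only rule classes out. Wang et al. (2024) proposed SCARCE, which minimizes a corrected risk estimator, and established its consistency through an estimation error bound. Their proof controls the nonlinear corrected estimator from both sides and uniformly over the model. In this paper, we show that this step can be omitted. A correction never lowers the empirical risk, so it has to be controlled *only at the optimal classifier*. This yields one short proof for the corrected and unbiased estimators together. It implies both original bounds with their explicit constants, reduces their complexity terms, and needs fewer assumptions. The only result used without proof is McDiarmid's inequality.

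## 1 Introduction

A complementary label names a class that an example does not belong to (Ishida et al., 2017). Wang et al. (2024) studied such labels under the *Selected-Completely-at-Random* (SCAR) assumption. They derived an unbiased risk estimator $\widehat R$ and corrected its possibly negative parts to obtain $\widetilde R$, the training objective of SCARCE. Their main guarantee is an estimation error bound, given for the minimizer of $\widehat R$ in their Theorem 7 and for the minimizer of $\widetilde R$ in their Theorem 10.

Their analysis of $\widetilde R$ follows a method that Kiryo et al. (2017) introduced for positive-unlabeled (PU) learning and Lu et al. (2020) extended to general corrections. It starts by bounding the estimation error by $2\sup|R-\widetilde R|$, where $R$ is the risk. Since $\widetilde R$ is not a sum over examples, the usual uniform deviation bound does not apply directly. The method therefore repeats symmetrization through the correction function, changes the definition of Rademacher complexity, and bounds the bias over the whole model.

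We avoid these steps by using $\widehat R\le\widetilde R$. If $\widetilde f$ minimizes $\widetilde R$ and $f^*$ minimizes $R$, then

$$
\widehat R(\widetilde f)\le\widetilde R(\widetilde f)\le\widetilde R(f^*).\tag{1}
$$

On the left, the data-dependent classifier is evaluated by the *linear* estimator. On the right, the nonlinear estimator is evaluated at a *fixed* classifier. This device is familiar from penalized empirical risk minimization (e.g., Bartlett et al., 2002), and our contribution is to apply it with the correction as the penalty. Table 1 lists what it removes.

**Table 1.** Ingredients of the proofs of the two estimation error bounds.

| Ingredient | Wang et al. (2024) | This paper |
|---|---|---|
| Uniform deviation bounds | two, both two-sided | one, one-sided |
| Symmetrization through the correction | needed | not needed |
| Absolute-value Rademacher complexity and its contraction theorem | needed | not needed |
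| Model closed under negation | needed | not needed |
| Control of the bias | over the whole model | at $f^*$ only |
| Positive lower bound on partial risks | needed for the rate | not needed |

Our contributions are the following:

- We prove Theorems 7 and 10 of Wang et al. (2024) by a single three-step argument, with smaller constants.
- We recover their risk rewrites (Theorems 2 and 3) and their bias and consistency result (Theorem 9), so nothing from that paper is assumed.

## 2 Preliminaries

This section fixes the setting and states two textbook tools.

### 2.1 Learning with Ordinary Labels

Let $(x,y)$ have density $p(x,y)$ on $\mathbb R^d\times\{1,\dots,q\}$, with class priors $\pi_k=p(y=k)$. Let $\mathcal F$ be a class of measurable functions with values in $[-C_f,C_f]$. On this interval, the loss $\ell$ is assumed to be $L_\ell$-Lipschitz with values in $[0,C_\ell]$, where $C_\ell>0$. The one-versus-rest (OVR) risk of $f=(f_1,\dots,f_q)\in\mathcal F^q$ is

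$$
R(f)=\mathbb E\Big[\ell(f_y(x))+\sum_{k\ne y}\ell(-f_k(x))\Big].
$$

Let $f^*$ minimize $R$ over $\mathcal F^q$. As usual, minimizers are taken to exist and suprema to be measurable.

### 2.2 Learning with Complementary Labels

The learner observes $x$ and a set $\bar Y\subseteq\{1,\dots,q\}\setminus\{y\}$.

**Assumption 1 (SCAR; Wang et al., 2024).** For each $k$, there is a constant $c_k$ such that $p(k\in\bar Y\mid x,\,y\ne k)=c_k$.

Let $\bar\pi_k=p(k\in\bar Y)\in(0,1)$. The *negative* and *unlabeled* densities for class $k$ are $p_k^{\rm N}(x)=p(x\mid k\in\bar Y)$ and $p_k^{\rm U}(x)=p(x\mid k\notin\bar Y)$. We write $\mathbb E_k^{\rm N}$ and $\mathbb E_k^{\rm U}$ for the corresponding expectations.

For each $k$, we have $n_k^{\rm N}\ge1$ i.i.d. examples from $p_k^{\rm N}$ and $n_k^{\rm U}\ge1$ from $p_k^{\rm U}$. The sample averages are $\widehat{\mathbb E}_k^{\rm N}$ and $\widehat{\mathbb E}_k^{\rm U}$. As in the proofs of Wang et al. (2024, Appendix G), these $2q$ datasets are mutually independent. Section 4.2 treats datasets built from one common sample.

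### 2.3 Two Standard Tools

**Lemma 2 (McDiarmid, 1989).** Let $\Phi$ be a function of finitely many independent random variables that changes by at most $d_i$ when the $i$-th variable is replaced. If $v>0$ and $\sum_i d_i^2\le v^2$, then for all $t\ge0$,

$$
\mathbb P(\Phi-\mathbb E\Phi\ge t)\le e^{-2t^2/v^2}.
$$

For i.i.d. $x_i\sim p$ and independent uniform signs $\sigma_i$, the Rademacher complexity is

$$
\mathfrak R_{n,p}(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_ih(x_i).
$$

**Lemma 3 (see Mohri et al., 2012).** If $\phi$ is $L$-Lipschitz on $[-C_f,C_f]$, then

$$
\mathbb E\sup_{h\in\mathcal F}\Big(\mathbb E_p[\phi(h(x))]-\frac1n\sum_{i=1}^n\phi(h(x_i))\Big)\le2L\,\mathfrak R_{n,p}(\mathcal F).
$$

The original analysis uses both tools as well. Appendix B recalls the standard proof of Lemma 3.

## 3 Methodology

We first rewrite the risk, then define the two estimators, and finally analyze them together. Throughout, we abbreviate

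$$
a_k=1-\bar\pi_k,\qquad b_k=1-\pi_k-\bar\pi_k,\qquad w_k=1-\pi_k.
$$

### 3.1 Risk Rewrite

Assumption 1 enters only through the following lemma, proved in Appendix C.

**Lemma 4.** We have $b_k\ge0$, and

$$
p(x,y\ne k)=w_kp_k^{\rm N}(x),\qquad p(x,y=k)=a_kp_k^{\rm U}(x)-b_kp_k^{\rm N}(x).
$$

Integrating any multi-class loss against the second identity and summing over $k$ gives Theorem 2 of Wang et al. (2024). For the OVR risk, the two identities give their Theorem 3, namely $R(f)=\sum_k\big(R_k^{\rm P}(f_k)+R_k^{\rm N}(f_k)\big)$ with

$$
\begin{aligned}
R_k^{\rm P}(h)&=\mathbb E[\mathbb I(y=k)\,\ell(h(x))]=a_k\mathbb E_k^{\rm U}[\ell(h)]-b_k\mathbb E_k^{\rm N}[\ell(h)],\\
R_k^{\rm N}(h)&=\mathbb E[\mathbb I(y\ne k)\,\ell(-h(x))]=w_k\mathbb E_k^{\rm N}[\ell(-h)].
\end{aligned}\tag{2}
$$

In particular, $R_k^{\rm P}(h)\ge0$.

### 3.2 Risk-Correction Approach

Taking sample averages on the right of Eq. (2) defines unbiased estimators $\widehat R_k^{\rm P}$ and $\widehat R_k^{\rm N}$. The unbiased and corrected risk estimators are

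$$
\widehat R(f)=\sum_{k=1}^q\Big(\widehat R_k^{\rm P}(f_k)+\widehat R_k^{\rm N}(f_k)\Big),\qquad
\widetilde R(f)=\sum_{k=1}^q\Big(g\big(\widehat R_k^{\rm P}(f_k)\big)+\widehat R_k^{\rm N}(f_k)\Big).
$$

Their minimizers over $\mathcal F^q$ are $\widehat f$ and $\widetilde f$. We require $g$ to be $L_g$-Lipschitz and to satisfy

$$
g(z)\ge z\ \text{ for all }z,\qquad g(z)=z\ \text{ for }z\ge0.\tag{3}
$$

Necessarily $L_g\ge1$. Wang et al. (2024) use the correction functions of Lu et al. (2020), which are Lipschitz, non-negative, and equal to $z$ for $z\ge0$. All of these satisfy Eq. (3). So does the identity, for which $\widetilde R=\widehat R$.

### 3.3 Theoretical Analysis

**Estimation error bound.** For $\lambda\ge1$, define a complexity term and a sampling term, both non-decreasing in $\lambda$:

$$
\begin{aligned}
K(\lambda)&=L_\ell\sum_{k=1}^q\Big(\lambda a_k\,\mathfrak R_{n_k^{\rm U},p_k^{\rm U}}(\mathcal F)+(\lambda b_k+w_k)\,\mathfrak R_{n_k^{\rm N},p_k^{\rm N}}(\mathcal F)\Big),\\
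S(\lambda)&=C_\ell\sum_{k=1}^q\Bigg(\frac{\lambda a_k}{\sqrt{n_k^{\rm U}}}+\frac{\lambda b_k+w_k}{\sqrt{n_k^{\rm N}}}\Bigg).
\end{aligned}
$$

Let $B(f)=\mathbb E[\widetilde R(f)]-R(f)$ be the bias at a fixed $f$. Our main theorem is proved in Appendix D.

**Theorem 5.** For any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
R(\widetilde f)-R(f^*)\le2K(1)+S\Big(\frac{1+L_g}{2}\Big)\sqrt{2\ln(1/\delta)}+B(f^*).\tag{4}
$$

*Remark 6.* The complexity term does not depend on $g$. The only property of $\widetilde f$ used is $\widetilde R(\widetilde f)\le\widetilde R(f^*)$. The theorem thus also holds when both minimizations are over a fixed subset of $\mathcal F^q$, such as networks with shared layers.

**Bias.** If $g$ is the identity, then $B=0$. For general $g$, put

$$
s_k=C_\ell\sqrt{a_k^2/n_k^{\rm U}+b_k^2/n_k^{\rm N}}.
$$

The next lemma is proved in Appendix E.

**Lemma 7.** For every fixed $f\in\mathcal F^q$,

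$$
0\le B(f)\le(L_g+1)\sum_{k=1}^qs_k\exp\big(-2R_k^{\rm P}(f_k)^2/s_k^2\big).
$$

## 4 Further Analysis

### 4.1 Comparison with the Original Bounds

Let $\beta\ge0$ be a lower bound on the partial risks $R_k^{\rm P}$ over $\mathcal F$, and set

$$
\Delta_k=e^{-2\beta^2/s_k^2},\qquad D=(L_g+1)C_\ell\sum_{k=1}^q(a_k+b_k)\Delta_k.
$$

Note that $a_k+b_k=2-2\bar\pi_k-\pi_k$ and $b_k+w_k=2-2\pi_k-\bar\pi_k$. Parts (a), (b), and (c) below are Theorems 7, 10, and 9 of Wang et al. (2024), respectively. The last two are in the explicit forms of their Appendices I and H. The proof is in Appendix F.

**Corollary 8.** For any $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.

- (a) $R(\widehat f)-R(f^*)\le4K(1)+S(1)\sqrt{2\ln(2/\delta)}$.
- (b) $R(\widetilde f)-R(f^*)\le8K(L_g)+S(L_g)\sqrt{2\ln(1/\delta)}+2D$.
- (c) For fixed $f\in\mathcal F^q$, $|\widetilde R(f)-R(f)|\le S(L_g)\sqrt{\ln(2/\delta)/2}+D$. In addition, $0\le B(f)\le D$ always holds.

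If $\mathfrak R_{n,p}(\mathcal F)\le C_{\mathfrak R}/\sqrt n$ for the $2q$ datasets, then the three errors on the left are

$$
\mathcal O_p\Big(\sum_{k=1}^q\big(1/\sqrt{n_k^{\rm N}}+1/\sqrt{n_k^{\rm U}}\big)\Big).\tag{5}
$$

*Remark 9.* The complexity term in Eq. (4) is half of that in (a) and at most a quarter of that in (b). When $\beta=0$, the term $D$ does not tend to zero, so (b) alone does not give the rate (5). Our proof gives this rate for $\beta=0$ as well.

### 4.2 Datasets Built from One Sample

In practice, SCARCE forms all $2q$ datasets from one i.i.d. sample $\{(x_i,\bar Y_i)\}_{i=1}^n$. The instance $x_i$ is negative for class $k$ if $k\in\bar Y_i$, and unlabeled otherwise. These datasets are dependent and have random sizes, which the original proofs do not cover. Appendix G shows that a union bound suffices.

**Corollary 10.** For this construction, evaluate the right side of Eq. (4) at the observed sizes and replace $\delta$ by $\delta/q$. The probability that all datasets are non-empty and the resulting inequality fails is at most $\delta$.

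## 5 Conclusion

We derived both estimation error bounds for complementary-label learning under the SCAR assumption from Eq. (1). The correction needs no uniform analysis, and dropping that analysis also improves the constants and removes two assumptions.

## A Discussions

### A.1 Related Work on Risk Correction

Niu et al. (2016) proved estimation error bounds for unbiased PU learning. Kiryo et al. (2017) obtained doubled complexity terms for the corrected estimator and attributed the difference to the proof technique. Theorem 5 confirms that view in the present setting. They also noted that $\widetilde R\ge\widehat R$ and used this to determine the sign of the bias. Lemma 7 is an integrated form of the tail estimate behind their Lemma 1.

Treating the fixed comparator separately from the supremum is standard (Shalev-Shwartz and Ben-David, 2014, Chapter 26). The estimators and the content of Lemma 4 are due to Wang et al. (2024), whose guarantees are restated in the survey of Wang et al. (2026). We do not know of an earlier analysis of corrected risk minimization based on Eq. (1).

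### A.2 Limitations

Like the original theorems, our results take $\pi_k$ and $\bar\pi_k$ as known and concern the surrogate risk. Calibration to the 0-1 loss is a separate property of the OVR loss, which Wang et al. (2024) quote from earlier work and which we do not revisit.

## B Proof of Lemma 3

Let $x_1',\dots,x_n'$ be an independent copy of the sample. By Jensen's inequality, the left side is at most

$$
\mathbb E\sup_h\frac1n\sum_i\big(\phi(h(x_i'))-\phi(h(x_i))\big).
$$

Exchanging $x_i$ and $x_i'$ preserves the distribution, so we may multiply the $i$-th difference by $\sigma_i$. Splitting the supremum then gives the upper bound $2\,\mathbb E\sup_h\frac1n\sum_i\sigma_i\phi(h(x_i))$.

For any point $x$ and any bounded $u:\mathcal F\to\mathbb R$,

$$
\begin{aligned}
\mathbb E_\sigma\sup_h\big[u(h)+\sigma\phi(h(x))\big]
&=\tfrac12\sup_{h,h'}\big[u(h)+u(h')+\phi(h(x))-\phi(h'(x))\big]\\
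&\le\tfrac12\sup_{h,h'}\big[u(h)+u(h')+L|h(x)-h'(x)|\big]\\
&=\mathbb E_\sigma\sup_h\big[u(h)+\sigma Lh(x)\big].
\end{aligned}
$$

In the last step, the absolute value can be dropped by symmetry in $h$ and $h'$. Applying this for $i=1,\dots,n$ in turn replaces each $\phi(h(x_i))$ by $Lh(x_i)$. ∎

## C Proof of Lemma 4

Since $k\in\bar Y$ forces $y\ne k$, Assumption 1 gives $\bar\pi_kp_k^{\rm N}(x)=c_k\,p(x,y\ne k)$. Integration yields $\bar\pi_k=c_kw_k$. This proves the first identity and shows that $b_k=(1-c_k)w_k\ge0$. Subtracting the first identity from $p(x)=a_kp_k^{\rm U}(x)+\bar\pi_kp_k^{\rm N}(x)$ proves the second. ∎

## D Proof of Theorem 5

**Reduction.** Since $g(z)\ge z$, we have $\widehat R\le\widetilde R$, so Eq. (1) holds. Hence

$$
R(\widetilde f)-R(f^*)\le\Phi:=\sup_{f\in\mathcal F^q}\big(R(f)-\widehat R(f)\big)+\widetilde R(f^*)-R(f^*).
$$

**Mean.** By Eq. (2),

$$
R(f)-\widehat R(f)=\sum_{k=1}^q\Big((\mathbb E_k^{\rm U}-\widehat{\mathbb E}_k^{\rm U})\big[a_k\ell(f_k)\big]+(\mathbb E_k^{\rm N}-\widehat{\mathbb E}_k^{\rm N})\big[w_k\ell(-f_k)-b_k\ell(f_k)\big]\Big).
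$$

The two bracketed functions of $f_k(x)$ have Lipschitz constants $a_kL_\ell$ and $(b_k+w_k)L_\ell$. Applying Lemma 3 to each term gives $\mathbb E\Phi\le2K(1)+B(f^*)$.

**Concentration.** Put $\lambda=(1+L_g)/2$. Replacing one example in a dataset for class $k$ causes at most the following changes.

| Example | Supremum | $\widetilde R(f^*)$ | $\Phi$ |
|---|---|---|---|
| unlabeled | $a_kC_\ell/n_k^{\rm U}$ | $L_ga_kC_\ell/n_k^{\rm U}$ | $2\lambda a_kC_\ell/n_k^{\rm U}$ |
| negative | $(b_k+w_k)C_\ell/n_k^{\rm N}$ | $(L_gb_k+w_k)C_\ell/n_k^{\rm N}$ | $2(\lambda b_k+w_k)C_\ell/n_k^{\rm N}$ |

Summed over all examples, the squares of the last column are at most $(2S(\lambda))^2$. By Lemma 2, $\Phi\le\mathbb E\Phi+S(\lambda)\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$. ∎

## E Proof of Lemma 7

Let $Z_k=\widehat R_k^{\rm P}(f_k)$ and $r_k=\mathbb EZ_k=R_k^{\rm P}(f_k)\ge0$. Then $B(f)=\sum_k\mathbb E[g(Z_k)-Z_k]$. By Eq. (3) and the Lipschitz property,

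$$
0\le g(z)-z\le(L_g+1)\max(-z,0).
$$

Lemma 2 applies to $-Z_k$ with $v=s_k$. Since $(r_k+t)^2\ge r_k^2+t^2$ for $t\ge0$ and $\int_0^\infty e^{-2u^2}du<1$, we get

$$
\mathbb E\max(-Z_k,0)=\int_0^\infty\mathbb P(r_k-Z_k\ge r_k+t)\,dt\le\int_0^\infty e^{-2(r_k+t)^2/s_k^2}\,dt\le s_ke^{-2r_k^2/s_k^2}.
$$

Summing over $k$ proves the lemma. ∎

## F Proof of Corollary 8

Since $s_k\le C_\ell(a_k+b_k)$, Lemma 7 gives $0\le B(f)\le D$. Part (a) follows from Theorem 5 with $g$ the identity, where $L_g=1$ and $B=0$. Part (b) follows from Theorem 5 term by term, because $1\le(1+L_g)/2\le L_g$.

For (c), the changes listed for $\widetilde R(f^*)$ in Appendix D are valid for any fixed $f$. Lemma 2, applied to $\pm\widetilde R(f)$ with $v=S(L_g)$, shows that with probability at least $1-\delta$,

$$
|\widetilde R(f)-R(f)|\le S(L_g)\sqrt{\ln(2/\delta)/2}+B(f).\tag{6}
$$

Finally, Lemma 7 gives $B(f)\le(L_g+1)\sum_ks_k\le(L_g+1)S(1)$, and the complexity assumption gives $K(1)\le L_\ell C_{\mathfrak R}S(1)/C_\ell$. Every term in Eqs. (4) and (6) therefore has the order (5). ∎

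## G Proof of Corollary 10

Fix $k$ and condition on the indicators $\mathbb I(k\in\bar Y_i)$ for $i=1,\dots,n$. The two datasets for class $k$ are then independent i.i.d. samples from $p_k^{\rm N}$ and $p_k^{\rm U}$ of fixed sizes.

Because the minimization is over the product $\mathcal F^q$, the component $\widetilde f_k$ minimizes the $k$-th summand of $\widetilde R$. When both datasets are non-empty, the argument of Appendix D applies to this summand alone. It bounds the $k$-th summand of $R(\widetilde f)-R(f^*)$ by the $k$-th summand of the stated bound, except with conditional probability at most $\delta/q$. Averaging over the indicators and taking a union bound over $k$ proves the claim. ∎
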